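\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\casehead}[1]{\par\smallskip\noindent\underline{#1}\par\nopagebreak\smallskip}

\begin{document}

\title{Shannon-Tightness of Symmetric Entropy Regions of Degrees Six and Seven: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liu and Chen determined, with the help of a computer, the permutation groups $G$ of degree $6$ or $7$ whose $G$-symmetric almost entropic region is cut out by Shannon-type inequalities. We give a short proof of their classification that can be checked by hand. Beyond textbook facts, it uses only the Zhang--Yeung inequality and the classical list of primitive groups of degrees $5$, $6$ and $7$.
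\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ elements. Discrete random variables $X_i$, $i\in N$, have the \emph{entropy function}
\[
\bh(A)=H(X_i:i\in A),\qquad A\subseteq N.
\]
These functions form the \emph{entropy region} $\Gamma_n^*$, and the members of its closure $\overline{\Gamma_n^*}$ are called \emph{almost entropic}. Each of them is a \emph{polymatroid}: it is monotone, submodular, and zero on $\emptyset$. The cone $\Gamma_n$ of all polymatroids is the region cut out by the Shannon-type inequalities \cite{yeung}. Zhang and Yeung \cite{ZY} showed that it is strictly larger than $\overline{\Gamma_n^*}$ for $n\geq4$.

The gap may disappear among the functions invariant under a permutation group $G$ on $N$. We then call $G$ \emph{Shannon-tight}, or simply \emph{tight}. Chen and Yeung \cite{CY} decided which products of symmetric groups are tight. Apte, Chen and Walsh \cite{ACW} treated all groups of degrees $4$ and $5$, as well as the cyclic and dihedral groups. Li, Liu and Chen \cite{LLC} settled degrees $6$ and $7$.

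The proof in \cite{LLC}, the only one we know of, has three computational stages. It sorts the $56+96$ conjugacy classes of subgroups of $S_6$ and $S_7$ by their orbits on subsets. It enumerates the extreme rays of six cones. Finally, it realizes five of these rays by numerical matrices of sizes up to $11\times21$.

In this paper we prove the same classification, replacing each stage by a short argument.
\begin{itemize}
\item One test on six subsets (Lemma~\ref{lem:alone}) excludes every non-tight group of degree $6$ or $7$. It also leads to a description of the tight intransitive groups of every degree $n\geq4$ (Lemma~\ref{lem:intr}).
\item No extreme rays are enumerated. For the two exceptional groups $\PSL_2(5)$ and $\AGL_1(7)$, we make a given invariant polymatroid fully symmetric by subtracting multiples of at most two linear polymatroids (Lemma~\ref{lem:sub}).
\item The five matrices are replaced by three polynomial codes and duality. Their ranks follow from symmetry, a dimension count and a Vandermonde determinant.
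\end{itemize}

Several ingredients come from the earlier work. Our test detects the four-element polymatroid that serves as the obstruction in \cite{CY} and \cite{LLC}, and it generalizes several of the individual counterexamples in \cite{LLC}. The linear polymatroids that we subtract were found in \cite{LLC} as extreme rays, and the realization of one of them by two Fano planes is taken from there. No result of \cite{CY,ACW,LLC} is assumed.

Section~\ref{sec:pre} fixes the notation and states the known results we need. Section~\ref{sec:main} proves the classification, Theorems~\ref{thm:six} and~\ref{thm:seven}.

\section{Preliminaries}\label{sec:pre}

We abbreviate $K\cup\{i,j\}$ to $Kij$. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

\subsection{Orbit structure}

Let $G\leq S_n$ act on the subsets of $N$. Two subsets are \emph{equivalent} if they lie in the same orbit. The group is \emph{set-transitive} if any two subsets of equal size are equivalent. We write $S_1\times H$ for a group $H$ of degree $n-1$ with a fixed point added. The following list is classical.

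\begin{theorem}[{see \cite[Section 2.9]{DM}}]\label{thm:prim}
Up to conjugacy, the primitive permutation groups of degrees $5$, $6$ and $7$ are
\begin{itemize}
\item $C_5$, $D_5$, $\AGL_1(5)$, $A_5$, $S_5$;
\item $\PSL_2(5)$, $\PGL_2(5)$, $A_6$, $S_6$;
\item $C_7$, $D_7$, $C_7\rtimes C_3$, $\PGL_3(2)$, $\AGL_1(7)$, $A_7$, $S_7$.
\end{itemize}
\end{theorem}

Here $C_n\leq D_n$ preserve the edges of an $n$-gon, and $C_7\rtimes C_3\leq\PGL_3(2)$ preserve the lines of a Fano plane. The group $\AGL_1(q)$ consists of the maps $x\mapsto bx+c$, $b\neq0$, on $\F_q$. The groups $\PSL_2(5)$ and $\PGL_2(5)$ act on $\F_5\cup\{\infty\}$, where they are $2$-transitive and $3$-transitive, respectively.

A set-transitive group is primitive. By taking complements, a $2$-transitive group of degree $5$ and a $3$-transitive group of degree $6$ or $7$ are set-transitive. The group $\PSL_2(5)$ is not: its elements $1-x$ and $1/x$ generate a group of order $6$ preserving $\{0,1,\infty\}$, so this triple has at most $60/6=10$ images among the $20$ triples. Thus $A_7$ and $S_7$ are set-transitive, and the set-transitive groups of degrees $5$ and $6$ are exactly
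\begin{equation}\label{eq:settr}
\AGL_1(5),\ A_5,\ S_5\quad\text{and}\quad\PGL_2(5),\ A_6,\ S_6.
\end{equation}

\subsection{Symmetries in the entropy space}

A set function with $\bh(\emptyset)=0$ is a polymatroid if and only if it satisfies the \emph{elemental inequalities} \cite[Chapter 14]{yeung}
\begin{align}
\bh(Ki)+\bh(Kj)&\geq\bh(K)+\bh(Kij),\label{eq:el1}\\
\bh(N)&\geq\bh(N\setminus\{i\}),\label{eq:el2}
\end{align}
where in \eqref{eq:el1} the points $i,j$ are distinct and outside $K$. We say that \eqref{eq:el1} has \emph{level} $|K|+1$ and that \eqref{eq:el2} has level $n$.

Let $\fix_G$ be the space of set functions that are constant on the orbits of $G$, and put
\[
\Psi_G^*=\Gamma_n^*\cap\fix_G,\qquad\Psi_G=\Gamma_n\cap\fix_G.
\]
The group $G$ is \emph{tight} if $\overline{\Psi_G^*}=\Psi_G$. This holds if and only if every $\bh\in\Psi_G$ is almost entropic. Indeed, $\overline{\Gamma_n^*}$ is a convex cone \cite[Chapter 15]{yeung}, so for an almost entropic $\bh\in\fix_G$ there are entropy functions $\bh_j\to\bh/|G|$. Sums of entropy functions are entropy functions. Hence $\sum_{\sigma\in G}\bh_j\circ\sigma$ lies in $\Psi_G^*$, and it tends to $\bh$.

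\begin{theorem}[{\cite{ZY}}]\label{thm:ZY}
Any four discrete random variables $a,b,c,d$ of finite entropy satisfy
\[
2I(c;d)\leq I(a;b)+I(a;cd)+3I(c;d|a)+I(c;d|b).
\]
\end{theorem}

By averaging over the values of a further variable, the inequality remains true when every term is conditioned on it. By continuity, this conditional form holds for almost entropic functions.

A polymatroid $\br$ is \emph{linear} if there are linear maps $X_i$, $i\in N$, on a finite vector space such that $\br(A)$ is the rank of $(X_i)_{i\in A}$. A uniformly random input gives an entropy function proportional to $\br$. So nonnegative combinations of linear polymatroids, even over different fields, are almost entropic.

In particular, a linear code $C\subseteq(\F^m)^N$ over a finite field has a linear \emph{rank function} $\br$, where $\br(A)$ is the dimension of the projection of $C$ to $A$. The dual code has rank function
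\begin{equation}\label{eq:dual}
\br^\perp(A)=m|A|-\br(N)+\br(N\setminus A).
\end{equation}
This standard formula holds because the vectors orthogonal to the projection of $C^\perp$ to $A$ are the words of $C$ that vanish outside $A$.

We also need the positive half of the theorem of Chen and Yeung. We include a short proof, which uses their generators.

\begin{theorem}[{\cite{CY}}]\label{thm:CY}
If $H$ is set-transitive, then $H$ and $S_1\times H$ are tight.
\end{theorem}

\begin{proof}
Fix $z\in N$ and put $M=N\setminus\{z\}$. It suffices to show that a polymatroid $\bh$ is almost entropic if $\bh(A)$ depends only on $|A\cap M|$ and $[z\in A]$. For $k$-subsets $M_k$ of $M$ and $1\leq k<n$, put
\[
a_k=\bh(M_k)-\bh(M_{k-1}),\quad b_k=\bh(M_kz)-\bh(M_{k-1}z).
\]
Both sequences are nonincreasing, and $a_k\geq b_k\geq0$. For $\theta>0$, let $\alpha\geq\beta$ be the numbers of the $a_k$ and of the $b_k$ that exceed $\theta$, and put
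\[
\mathbf{u}_\theta(A)=\min\{|A\cap M|+(\alpha-\beta)[z\in A],\ \alpha\}.
\]
This function is linear: evaluate the polynomials of degree less than $\alpha$ at distinct elements of a large field, using one element for each point of $M$ and $\alpha-\beta$ elements for $z$. We have $\int_0^\infty\min\{k,\alpha\}\,d\theta=a_1+\dots+a_k$, and likewise for $\beta$ and the $b_k$. Therefore
\[
\bh(A)=(\bh(N)-\bh(M))[z\in A]+\int_0^\infty\mathbf{u}_\theta(A)\,d\theta,
\]
which is a finite nonnegative combination of linear polymatroids.
\end{proof}

\section{Symmetric entropy functions of degrees six and seven}\label{sec:main}

We begin with three lemmas that are not specific to these degrees. For disjoint $K,Q\subseteq N$ with $|Q|=4$, consider the six sets $Kij$, where $\{i,j\}$ is a pair in $Q$. Call one of them \emph{isolated} if it is equivalent to none of the other five.

\begin{lemma}\label{lem:alone}
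If some choice of $K$ and $Q$ gives an isolated set, then $G$ is not tight.
\end{lemma}

\begin{proof}
Let $Q=\{a,b,c,d\}$ with $Kab$ isolated. Let $\mathcal{O}$ be the orbit of $Kab$, let $k=|K|+2$, and define
\[
\bh(A)=2\min\{|A|,k\}-[\,|A|=k\text{ and }A\notin\mathcal{O}\,].
\]
The first term is a polymatroid with slack $2$ in every elemental inequality of level $k$. Sets of size $k$ occur on the left side only at that level, where the second term costs at most $2$. So $\bh\in\Psi_G$.

For nonempty $B\subseteq Q$, the value $\bh(K\cup B)-\bh(K)$ is $2$ on singletons, $3$ on pairs other than $\{a,b\}$, and $4$ otherwise. Theorem~\ref{thm:ZY} conditioned on $K$ would give $2\leq0+1+0+0$. Hence $\bh$ is not almost entropic.
\end{proof}

\begin{lemma}\label{lem:intr}
An intransitive group of degree $n\geq4$ is tight if and only if it has the form $S_1\times H$ with $H$ set-transitive.
\end{lemma}

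\begin{proof}
Theorem~\ref{thm:CY} gives one direction. Let $G$ be tight and intransitive. There is no invariant set $S$ with $2\leq|S|\leq n-2$. Otherwise, take $K=\emptyset$ and let $Q$ have two points in $S$ and two outside; the pair in $S$ is isolated. So the orbits on points are a singleton $\{z\}$ and its complement $M$.

Let $K\subseteq M$, let $a,b,c\in M\setminus K$ be distinct, and take $Q=\{z,a,b,c\}$. The sets $Kab$, $Kac$, $Kbc$ are not equivalent to the three sets containing $z$. None of them is isolated, so all three are equivalent. Thus, for $k\geq2$, exchanging one element of a $k$-subset of $M$ for another element of $M$ does not change its orbit. Such exchanges connect all $k$-subsets, so $G$ is set-transitive on $M$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $\bh\in\Gamma_n$, and let $\br$ be almost entropic. Suppose that $(\bh-\br)(A)$ depends only on $|A|$, and that at each level $1,\dots,n$ some elemental inequality is an equality for $\br$. Then $\bh$ is almost entropic.
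\end{lemma}

\begin{proof}
The function $\bh-\br$ satisfies one elemental inequality of each level. By symmetry it satisfies all of them. It is therefore almost entropic by Theorem~\ref{thm:CY}, and so is $\bh=(\bh-\br)+\br$.
\end{proof}

Most of the required equalities come for free. Call $A$ \emph{independent} for a polymatroid $\br$ if $\br(A)=\sum_{i\in A}\br(\{i\})$, and \emph{spanning} if $\br(A)=\br(N)$. The subsets of an independent set $A$ give an equality at every level below $|A|$. The supersets of a spanning set $A$ give one at every level above $|A|$.

\subsection{Symmetric entropy functions of $6$ random variables}

\begin{theorem}[{\cite[Thm.~4]{LLC}}]\label{thm:six}
A group $G\leq S_6$ satisfies $\overline{\Psi_G^*}=\Psi_G$ exactly when it is conjugate to one of
\begin{itemize}
\item $S_6$, $A_6$, $\PGL_2(5)$;
\item $\PSL_2(5)$;
\item $S_1\times S_5$, $S_1\times A_5$, $S_1\times\AGL_1(5)$.
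\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:intr} and \eqref{eq:settr} settle the intransitive groups. The groups $S_6$, $A_6$ and $\PGL_2(5)$ are tight by Theorem~\ref{thm:CY}. By Theorem~\ref{thm:prim}, only $\PSL_2(5)$ and the transitive imprimitive groups remain.

\casehead{$\overline{\Psi_G^*}=\Psi_G$ for $G=\PSL_2(5)$:}
Let $N=\F_5\cup\{\infty\}$. The group is transitive on $k$-sets for $k\neq3$. Every triple is a translate of $\{0,\pm d\}$ or $\{\infty,\pm d\}$ with $d\in\{1,2\}$, and $x\mapsto-1/x$ exchanges these two triples. As $G$ is not set-transitive, it has exactly two orbits $\mathcal{T}_1,\mathcal{T}_2$ on triples, indexed by $d$. We claim that, for $e\in\{1,2\}$, the function
\begin{equation}\label{eq:r6}
\br(A)=2\min\{|A|,3\}-[A\in\mathcal{T}_e]
\end{equation}
is linear.

Consider the $6$-dimensional space of pairs $(f,c)$, where $f=f_0+f_1t+\dots+f_4t^4\in\F_5[t]$ and $c\in\F_5$. Put $g=f'-2e^2f_4t+c$ and
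\[
X_x=(f(x),g(x))\ \ (x\in\F_5),\quad X_\infty=(f_4,\,c+2e^2f_3).
\]
The substitution $(f,c)\mapsto(f(t+a),\,c-2e^2af_4)$ turns $X_x$ into $X_{x+a}$, and adds to the second coordinate of $X_\infty$ a multiple of the first. So the ranks are invariant under translation.

For $A=\{0,\pm d\}$ or $\{\infty,\pm d\}$, the equations $X_x=0$, $x\in A$, split into two systems. One involves the even part of $f$, and the other involves the odd part of $f$ together with $c$. In each system, the equations other than $g(\pm d)=0$ determine $(f,c)$ up to a scalar:
\[
\begin{array}{cccc}
\toprule
A&f&c&g(d)\\
\midrule
\{0,\pm d\}&t^2(t^2-d^2)&0&2d(d^2-e^2)\\
&t(t^2-d^2)&d^2&3d^2\\
\midrule
\{\infty,\pm d\}&t^2-d^2&0&2d\\
&t(t^2-d^2)&-2e^2&2(d^2-e^2)\\
\bottomrule
\end{array}
\]
For both triples, the kernel has dimension $1$ if $d=e$ and is zero otherwise. So the rank is $5$ on $\mathcal{T}_e$ and $6$ on the other orbit. Every pair lies in a triple of the other orbit, and every $4$-set contains one. This proves the claim.

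Now let $\bh\in\Psi_G$. Choose $e$ so that $\bh$ takes its smaller value on triples on $\mathcal{T}_e$, and let $\lambda\geq0$ be the difference of the two values. With $\br$ as in \eqref{eq:r6}, the function $\bh-\lambda\br$ depends only on cardinality. A triple outside $\mathcal{T}_e$ is independent and spanning for $\br$, which gives equalities at all levels other than $3$. At level $3$, the triples $\{0,\pm e\}$ and $\{\infty,\pm e\}$ give $5+5=4+6$. By Lemma~\ref{lem:sub}, $\bh$ is almost entropic.

\casehead{$\overline{\Psi_G^*}\neq\Psi_G$ for transitive imprimitive $G$:}
If there are three blocks of size $2$, take $K=\emptyset$, and let $Q$ consist of a block $B$ and one point from each other block. If there are two blocks of size $3$, let $K$ be one point of a block $B$, and let $Q$ consist of $B\setminus K$ and two points outside $B$. In both cases $B$ is the only block among the six sets, so it is isolated and Lemma~\ref{lem:alone} applies.
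\end{proof}

\subsection{Symmetric entropy functions of $7$ random variables}

\begin{theorem}[{\cite[Thm.~5]{LLC}}]\label{thm:seven}
A group $G\leq S_7$ satisfies $\overline{\Psi_G^*}=\Psi_G$ exactly when it is conjugate to one of
\begin{itemize}
\item $S_7$, $A_7$;
\item $S_1\times S_6$, $S_1\times A_6$, $S_1\times\PGL_2(5)$;\footnote{The last group is written $\langle(234567),(27)(34)\rangle$ in \cite{LLC}.}
\item $\AGL_1(7)$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:intr} and \eqref{eq:settr} again settle the intransitive groups, and $S_7$ and $A_7$ are tight by Theorem~\ref{thm:CY}. A transitive group of prime degree is primitive, so five groups of Theorem~\ref{thm:prim} remain.

\casehead{$\overline{\Psi_G^*}=\Psi_G$ for $G=\AGL_1(7)$:}
Let $N=\F_7$, and let $R=\{1,2,4\}$ be the set of nonzero squares. The $35$ triples form two orbits: the $21$ \emph{progressions} $\{a,a\pm d\}$, and the $14$ \emph{lines} $a+R$ and $a-R$. In both cases $a$ is the mean of the triple. Every nonzero residue is a difference of two elements of $R$ in exactly one way. So the lines $a+R$ form a Fano plane, as do the lines $a-R$, and every pair lies in exactly two lines.

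The $4$-sets form two orbits as well.
\begin{itemize}
\item The complement $\{2,3,4,5\}$ of a progression contains two lines, $1+R$ and $6-R$, and two progressions.
\item The complement $\{0,1,2,4\}$ of a line contains one line, $R$, and three progressions.
\end{itemize}
On subsets of any other size, $G$ is transitive. For a function in $\fix_G$, write $p$ and $\ell$ for its values on progressions and lines, $\bar p$ and $\bar\ell$ for its values on their complements, and $s_k$ for its value on $k$-sets when $k\neq3,4$.

Two triples in a $4$-set give an elemental inequality of level $3$, and their complements give one of level $4$. In particular, the following are elemental:
\[
\begin{array}{lr@{\;}l@{\qquad}lr@{\;}l}
(\mathrm{a})&2\ell&\geq s_2+\bar p,&(\mathrm{a}')&2\bar\ell&\geq s_5+p,\\
(\mathrm{b})&2p&\geq s_2+\bar p,&(\mathrm{b}')&2\bar p&\geq s_5+p,\\
(\mathrm{c})&2p&\geq s_2+\bar\ell,&(\mathrm{c}')&2\bar p&\geq s_5+\ell,\\
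(\mathrm{d})&p+\ell&\geq s_2+\bar\ell,&(\mathrm{d}')&\bar p+\bar\ell&\geq s_5+\ell.
\end{array}
\]

We first show that the six functions in Table~\ref{tab:six} are linear.\footnote{They are the six nonuniform rays listed for this group in \cite[Appendix A]{LLC}, except that the vectors printed there repeat $s_2$ in place of $p$. We do not use their extremality.} By \eqref{eq:dual}, it suffices to realize $\br_1$, $\br_2$ and $\br_3$ by codes with $m=2$, $2$ and $3$.

\begin{table*}[t]
\centering
\caption{Six linear polymatroids invariant under $\AGL_1(7)$, in cyclic order}
\label{tab:six}
\renewcommand{\arraystretch}{1.2}
$\begin{array}{l@{\qquad}cc@{\qquad}cc@{\qquad}cc@{\qquad}c@{\qquad}c@{\qquad}cc}
\toprule
&s_1&s_2&p&\ell&\bar p&\bar\ell&s_5=s_6=s_7&\delta=(p-\ell,\ \bar p-\bar\ell)&\text{equalities, level 3}&\text{equalities, level 4}\\
\midrule
\br_1&2&4&6&5&6&6&6&(1,0)&\mathrm{a}&\mathrm{a}',\mathrm{b}'\\
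\br_1^\perp&2&4&6&6&8&7&8&(0,1)&\mathrm{a},\mathrm{b}&\mathrm{a}'\\
\br_3&3&6&8&9&10&9&10&(-1,1)&\mathrm{b}&\mathrm{a}',\mathrm{d}'\\
\br_2&2&4&5&6&6&6&6&(-1,0)&\mathrm{b},\mathrm{c}&\mathrm{c}',\mathrm{d}'\\
\br_2^\perp&2&4&6&6&7&8&8&(0,-1)&\mathrm{c},\mathrm{d}&\mathrm{b}',\mathrm{c}'\\
\br_3^\perp&3&6&9&8&10&11&11&(1,-1)&\mathrm{a},\mathrm{d}&\mathrm{b}'\\
\bottomrule
\end{array}$
\end{table*}

\smallskip
\emph{The function $\br_1$.} As observed in \cite{LLC}, this is the sum of the rank functions of the two Fano planes. Both are represented over $\F_2$, and we take the direct sum of the two codes.

\smallskip
\emph{The function $\br_2$.} Take the words $(f(x),f''(x))_{x\in\F_7}$, where $f\in\F_7[t]$ has degree at most $5$.\footnote{These are the data of the $(0,2)$-interpolation problem of Sur\'anyi and Tur\'an \cite{ST}. Its degeneracy on an odd number of symmetric real nodes is classical and suggested this code.} Affine substitutions show that the rank function is $G$-invariant.

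The space of those $f$ with $f=f''=0$ on $R$ is invariant under $f(t)\mapsto f(2t)$. So it is spanned by eigenvectors of this map, which have the form $t^j(\alpha+\beta t^3)$ with $j\in\{0,1,2\}$. For such a polynomial, $f(1)=0$ gives $\alpha=-\beta$, and then $f''(1)=6(j+1)\beta$ forces $\beta=0$. Thus $\ell=6$. It follows that $s_1=2$, $s_2=4$, and every set of at least four points has rank $6$.

On the $3$-dimensional space of odd $f$, vanishing of the word on $\{0,\pm1\}$ imposes only the two conditions $f(1)=f''(1)=0$. So $p\leq5$, and (b) gives $p=5$.

\smallskip
\emph{The function $\br_3$.} For a line $L=a\pm R$, define a word $w_L\in(\F_7^3)^N$ by
\[
w_L(x)=[x\in L]\,(y,y^2,y^3),\qquad y=x-a.
\]
Let $C$ be the span of these $14$ words. A map $x\mapsto bx+c$ permutes them, up to scaling the three coordinates by $b,b^2,b^3$. So the rank function of $C$ is $G$-invariant.

We have $y^3=1$ on $R$ and $y^3=-1$ on $-R$. Hence $2w_{a\pm R}=u_a\pm v_a$, where
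\[
u_a(x)=(y,y^2,y^3),\qquad v_a(x)=(y^4,y^5,y^6).
\]
Expanding in powers of $a$ puts all the $u_a$ in the span of four words. One of these, the coefficient of $a^3$, is the constant word $(0,0,-1)$. The sum of the seven words $v_a$ is the same constant word. Therefore
\[
\dim C\leq4+7-1=10.
\]

Let $x$ be a point of a line $L$. The six lines through $x$ have distinct means, since $a+R$ and $a-R$ are disjoint. Every pair lies in exactly two lines, so three of these six meet $L$ only at $x$. Their words vanish on $L\setminus\{x\}$, and their values at $x$ are independent by the Vandermonde determinant. So $C$ projects onto $(\F_7^3)^L$. This gives $\ell=9$, $s_1=3$ and $s_2=6$.

The word of the line $1-R=\{0,4,6\}$ vanishes on the line $\{2,3,5\}$ but not at $4$. So $\bar p\geq10$, and thus $\bar p=s_5=s_6=s_7=\dim C=10$. The complement of a line $L$ contains a line, and $w_L$ vanishes on this complement, so $\bar\ell=9$. The two lines in $\{2,3,4,5\}$ give independent words vanishing on $\{0,\pm1\}$. So $p\leq8$, and (b) gives $p=8$.

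\smallskip
\emph{The subtraction.} A function in $\fix_G$ depends only on cardinality exactly when its vector $\delta=(p-\ell,\bar p-\bar\ell)$ is zero. The six vectors $\delta$ in Table~\ref{tab:six} are the successive vertices of a hexagon around the origin. Given $\bh\in\Psi_G$, we can therefore choose a nonnegative combination $\br$ of two cyclically consecutive rows with $\delta(\br)=\delta(\bh)$. Then $\bh-\br$ depends only on cardinality.

Every row has $\max\{p,\ell\}=3s_1$ and $\max\{\bar p,\bar\ell\}=s_7$, and neither coordinate of $\delta$ has opposite signs in consecutive rows. So the two rows share an independent triple and a spanning $4$-set. These give equalities for $\br$ at levels $1,2,5,6,7$. The last two columns show that consecutive rows also share an equality at level $3$ and one at level $4$. By Lemma~\ref{lem:sub}, $\bh$ is almost entropic.

\casehead{$\overline{\Psi_G^*}\neq\Psi_G$ for $G=C_7$, $D_7$:}
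These groups preserve the heptagon with edges $\{x,x+1\}$, $x\in\F_7$. Take $K=\emptyset$ and $Q=\{0,1,3,5\}$. The only edge in $Q$ is $\{0,1\}$, so it is isolated and Lemma~\ref{lem:alone} applies.

\casehead{$\overline{\Psi_G^*}\neq\Psi_G$ for $G=C_7\rtimes C_3$, $\PGL_3(2)$:}
These groups preserve a Fano plane. Let $K$ be a point, and let $L$ be one of the three lines of that plane through it. Let $Q$ consist of $L\setminus K$ and one further point from each of the other two lines. Then $L$ is the only line of the plane among the six sets, so it is isolated and Lemma~\ref{lem:alone} applies.
\end{proof}

\end{document}
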